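\documentclass[prx,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{Limits on learning any finite hidden Markov model:\\
Fisher information rate without unifilarity or mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the Fisher information $F_L$ of $L$ observations grows for every hidden Markov model with finitely many states and symbols. In the stationary case, $F_L=Lf+\epsilon+O(\lambda^L)$ for every $\lambda$ above an explicit number $\rho<1$. No unifilarity, positivity, irreducibility or identifiability is assumed, and the Even process shows that $\rho$ cannot be lowered in general. The same $\rho$ bounds the convergence of the myopic entropy rate, which is therefore exponential for every stationary finite model. We express $f$ as a Blackwell-type integral over belief states and their derivatives. From a nonstationary start, the myopic information rate converges exponentially to a periodic sequence. For irreducible models we give a necessary and sufficient condition for local asymptotic normality. Examples show that the known unifilar formula for $f$ can fail at singular parameters, and disprove the conjecture that the information rate saturates at the cryptic order.
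\end{abstract}

\maketitle

A hidden Markov model (HMM) with only two states can lead an observer through infinitely many beliefs. If some transitions are forbidden, those beliefs may never forget the prior. Both features make it hard to say how much each new observation reveals about the parameters of the model.

Riechers~\cite{Riechers} gave a closed form for this information rate when the process has a unifilar presentation with countably many recurrent states. Here \emph{unifilar} means that a state and the symbol it emits fix the next state. Finite HMMs generally have no such presentation. We treat all finite HMMs, at all parameter values. The main observation is that every HMM contracts on the subspace that matters for prediction, even when its beliefs do not contract.

Throughout, a model has states $\{1,\dots,d\}$, a finite alphabet $\mathcal X$, an initial row distribution $\mu$, and nonnegative matrices $T^{(x)}$ whose sum $T$ is stochastic. We have $S_0\sim\mu$ and $T^{(x)}_{s,s'}=\Pr(X_t=x,S_t=s'\mid S_{t-1}=s)$. A word $w=x_1\cdots x_n$ has probability $\Pr(w)=\mu T^{(w)}\one$, where $T^{(w)}=T^{(x_1)}\cdots T^{(x_n)}$. The entries of $\mu$ and $T^{(x)}$ depend on a parameter in an open subset of $\R^m$, and are differentiable at the point $\theta$ under study.

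\section{Introduction to the information rate of a hidden Markov model}

Let $\ell(w)=\nabla\ln\Pr(w)$ be the score. The Fisher information, myopic information rate, information rate and excess information are~\cite{Radaelli,Riechers}
\begin{equation}
F_L=\E\bigl[\ell(X_{1:L})\ell(X_{1:L})^\top\bigr],\quad
f_L=F_L-F_{L-1},\quad f=\lim_{L\to\infty}\frac{F_L}{L},\quad
\epsilon=\lim_{L\to\infty}(F_L-Lf),
\end{equation}
whenever the limits exist. When $F_L$ is invertible, $F_L^{-1}$ is the Cram\'er--Rao bound.

Radaelli et al.~\cite{Radaelli} showed that $F_L=Lf+\epsilon$ beyond the Markov order, if that order is finite. The main formula of Ref.~\cite{Riechers} is
\begin{equation}\label{eq:unifilar}
f=\sum_s\pi_s\sum_x\frac{\nabla P(x|s)\,\nabla P(x|s)^\top}{P(x|s)}
\end{equation}
for a unifilar presentation with stationary distribution $\pi$ and emission probabilities $P(x|s)$. That work describes $f_L-f$ through the metadynamic, the Markov chain of belief states, assuming that its spectrum consists of isolated eigenvalues. It also asserts exponential convergence for finite HMMs, by comparison with the myopic entropy rate $h_L=\mathrm H[X_L|X_{1:L-1}]$ and under unspecified regularity assumptions.

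Exponential convergence of $h_L$ has itself been proved only under conditions. These include positive transition probabilities~\cite{Birch}, unifilarity~\cite{TC}, and path-mergeability~\cite{Travers}. Travers~\cite{Travers} notes that no bound covering all finite HMMs was known, and we know of none since.

The statistical literature obtains the information rate and asymptotic normality from forgetting of the filter, under positivity or mixing conditions~\cite{BP,BR,BRR,LM,DMR}. Recent work still assumes switching rates bounded below~\cite{Cheng} or finite memory~\cite{Shi}. Another approach replaces mixing by observability. This gives qualitative filter stability~\cite{vH}, and exponential stability when a single observation distinguishes any two priors~\cite{GMR}. Our convergence theorems require none of these conditions.

\section{Preview of our results}

Norms are Euclidean unless marked otherwise. For a linear map $A$, the norm $\|\wedge^2A\|$ of its exterior square is the product of its two largest singular values, and is zero in dimension one. A model is \emph{stationary} if $\mu T=\mu$ at $\theta$. In that case we write $\pi=\mu(\theta)$ and discard the states with $\pi_s=0$.

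\begin{Def}
The \emph{future space} is $\V=\operatorname{span}\{T^{(w)}\one: w\in\mathcal X^*\}$. The \emph{history space} of a stationary model is $\U=\operatorname{span}\{\pi T^{(w)}: w\in\mathcal X^*\}$. The matrices $T^{(w)}$ act on the columns in $\V$ and on the rows in $\U$. Set
\begin{equation}
a_n=\sum_{|w|=n}\bigl\|\wedge^2\bigl(T^{(w)}|_{\V}\bigr)\bigr\|^{1/2},\qquad
b_n=\sum_{|w|=n}\bigl\|\wedge^2\bigl(T^{(w)}|_{\U}\bigr)\bigr\|^{1/2},
\end{equation}
and $\rho_+=\inf_{n\ge1}a_n^{1/n}$, $\rho_-=\inf_{n\ge1}b_n^{1/n}$, $\rho=\max(\rho_+,\rho_-)$.
\end{Def}

Each $n$ thus gives a computable upper bound on $\rho$. Our main result is the following.

\begin{Thm}\label{thm:main}
Every stationary finite HMM has $\rho<1$. The limits $f$ and $\epsilon$ exist and are finite, and for every $\lambda\in(\rho,1)$,
\begin{equation}
f_L=f+O(\lambda^L),\qquad F_L=Lf+\epsilon+O(\lambda^L),\qquad h_L=h+O(\lambda^L),
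\end{equation}
where $h$ is the entropy rate.
\end{Thm}

Blackwell~\cite{Blackwell} wrote $h$ as an integral against the law of the belief $\Pr(S_0=\cdot\mid X_{-\infty:0})$, now called the Blackwell measure. Appendix~D of Ref.~\cite{Riechers} explains that the naive analogue for $f$ fails, because beliefs depend on $\theta$. We therefore track their derivative too, as Le Gland and Mevel~\cite{LM} do under mixing, but we keep only its restriction to $\V$.

\begin{Def}
The \emph{tangent metadynamic} is a Markov chain on pairs $(\eta,\xi)$, where $\eta$ is a probability row vector and $\xi\colon\V\to\R^m$ is linear. Put $p_x=\eta T^{(x)}\one$ and $r_x=\xi(T^{(x)}\one)+\eta(\nabla T^{(x)})\one$. With probability $p_x$ the chain moves to
\begin{equation}\label{eq:tangent}
\eta'=\frac{\eta T^{(x)}}{p_x},\qquad
\xi'(y)=\frac{\xi(T^{(x)}y)+\eta(\nabla T^{(x)})y-(\eta'y)\,r_x}{p_x}.
\end{equation}
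\end{Def}

\begin{Thm}\label{thm:blackwell}
For every stationary finite HMM, the tangent metadynamic has exactly one invariant probability measure $\nu$ whose $\eta$-marginal is the Blackwell measure, and
\begin{equation}\label{eq:blackwell}
f=\int\sum_{x:\,p_x>0}\frac{r_xr_x^\top}{p_x}\,d\nu(\eta,\xi).
\end{equation}
This reduces to Eq.~\eqref{eq:unifilar} if the model is unifilar near $\theta$ and $X_{-\infty:0}$ determines $S_0$ almost surely.
\end{Thm}

Without stationarity, the only new feature is a finite period.

\begin{Thm}\label{thm:periodic}
For every finite HMM and every $\mu$, there are an integer $N\ge1$, a number $\lambda<1$, and $N$-periodic sequences $\bar f_L$ and $\bar\epsilon_L$ such that
\begin{equation}
f_L=\bar f_L+O(\lambda^L),\qquad F_L=Lf+\bar\epsilon_L+O(\lambda^L).
\end{equation}
Here $f$ is the mean of $\bar f_L$, and $N$ depends only on the zero patterns of the $T^{(x)}$.
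\end{Thm}

Finally, we ask when the learning problem is asymptotically Gaussian. Let $\Lambda_L(\tau)$ be the likelihood ratio of $X_{1:L}$ between $\theta+\tau/\sqrt L$ and $\theta$. The model is \emph{locally asymptotically normal} (LAN) with information $J$ if there are statistics $Z_L\Rightarrow\mathcal N(0,J)$ such that
$\ln\Lambda_L(\tau)=\tau^\top Z_L-\tfrac12\tau^\top J\tau+o_P(1)$ for every $\tau\in\R^m$. Let $F_L^+$ be the Fisher information in $(S_0,X_{1:L})$.

\begin{Thm}\label{thm:lan}
Suppose that the model is stationary, $T$ is irreducible, and the zero patterns of the $T^{(x)}$ are constant near $\theta$.
\begin{enumerate}
\item[(i)] The limit $f^+=\lim F_L^+/L$ exists and $f^+\succeq f$. The data $(S_0,X_{1:L})$ are LAN with information $f^+$. For a unifilar model, $f^+$ is the right side of Eq.~\eqref{eq:unifilar}.
\item[(ii)] The data $X_{1:L}$ are LAN if and only if $f=f^+$, and the information is then $f$.
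\item[(iii)] We have $f=f^+$ if $\dim\V$ is constant near $\theta$, or if some $T^{(w)}$ has a strictly positive row.
\end{enumerate}
\end{Thm}

Section~\ref{sec:contract} proves the basic contraction. Sections~\ref{sec:rate} and~\ref{sec:entropy} prove Theorem~\ref{thm:main}, Sec.~\ref{sec:belief} proves Theorem~\ref{thm:blackwell}, and Sec.~\ref{sec:start} proves Theorem~\ref{thm:periodic}. Section~\ref{sec:examples} gives examples and counterexamples, and Sec.~\ref{sec:estimators} discusses Theorem~\ref{thm:lan}. The appendices contain the two longer derivations.

\section{Contraction on the future and history spaces}\label{sec:contract}

Constants $C$ depend on the model and may change from line to line. They never depend on time indices. We write $P_\eta(w)=\eta T^{(w)}\one$, and $[\alpha]=\alpha/(\alpha\one)$ for a nonzero row $\alpha\ge0$.

We borrow the combination of a martingale with submultiplicative sums of exterior squares from Benoist, Fraas, Pautrat and Pellegrini~\cite{BFPP}. They use it for quantum trajectories under a purification hypothesis. On $\V$, no hypothesis turns out to be needed.

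\begin{Lem}\label{lem:amplify}
Let $A^{(x)}$ be linear maps of a finite-dimensional space, with products $A^{(w)}$. Suppose that $\sum_{|w|=n}\|A^{(w)}z\|^{1/2}\to0$ for each $z$ in a spanning set. Then $c_n=\sum_{|w|=n}\|A^{(w)}\|^{1/2}$ satisfies $\lim c_n^{1/n}=\inf c_n^{1/n}<1$.
\end{Lem}

\begin{proof}
Choose a basis $(z_i)$ from the spanning set. Since $\|A\|^{1/2}\le C\sum_i\|Az_i\|^{1/2}$, we have $c_n\to0$. Also $c_{n+k}\le c_nc_k$, so Fekete's lemma applies.
\end{proof}

\begin{Lem}\label{lem:rho}
Every finite HMM has $\lim a_n^{1/n}=\rho_+<1$. Every stationary one also has $\lim b_n^{1/n}=\rho_-<1$.
\end{Lem}

\begin{proof}
Run the model from the uniform distribution $\upsilon$, and put $\beta(w)=T^{(w)}\one/P_\upsilon(w)$. Note that $P_\upsilon(w)=0$ only if $T^{(w)}\one=0$. The sequence $\beta_n=\beta(X_{1:n})=d\,\Pr(S_0=\cdot\mid X_{1:n})$ is a bounded martingale, so it converges in $L^1$. For fixed words $v,v'$,
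\[
\|T^{(wv)}\one\wedge T^{(wv')}\one\|\le C\,P_\upsilon(wv)P_\upsilon(wv')\bigl(\|\beta(wv)-\beta(w)\|+\|\beta(wv')-\beta(w)\|\bigr).
\]
Take square roots, sum over $w$, and apply Cauchy--Schwarz:
\[
\sum_{|w|=n}\|T^{(wv)}\one\wedge T^{(wv')}\one\|^{1/2}
\le C\bigl(\E\|\beta_{n+|v|}-\beta_n\|\bigr)^{1/2}+C\bigl(\E\|\beta_{n+|v'|}-\beta_n\|\bigr)^{1/2}\to0.
\]
The bivectors $T^{(v)}\one\wedge T^{(v')}\one$ span $\wedge^2\V$, so Lemma~\ref{lem:amplify} gives the first claim.

For the second, let $\Pi=\operatorname{diag}(\pi)$. The matrices $\Pi^{-1}T^{(x)\top}\Pi$ define the time-reversed HMM. Its future space is $\Pi^{-1}\U^\top$, and its sums $a_n$ agree with $b_n$ up to bounded factors.
\end{proof}

To pass from bivectors to conditional expectations, we need an estimate that tolerates small denominators.

\begin{Lem}\label{lem:ratio}
Let $\eta\ge0$ and $\zeta$ be rows with $|\zeta|\le K\eta$ entrywise. Let $0\le y'\le y$ be columns with $\eta y'>0$. Then
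\begin{equation}
\eta y'\,\Bigl|\frac{\zeta y'}{\eta y'}-\frac{\zeta y}{\eta y}\Bigr|\le\sqrt2\,K\|\eta\|\,\|y\wedge y'\|^{1/2}.
\end{equation}
The same holds with rows and columns exchanged.
\end{Lem}

\begin{proof}
The difference $\delta$ of the two ratios satisfies $|\delta|\le2K$. It also satisfies $(\eta y)(\eta y')|\delta|=|\langle\zeta\wedge\eta,y'\wedge y\rangle|\le K\|\eta\|^2\|y\wedge y'\|$. Multiply these bounds and use $\eta y'\le\eta y$.
\end{proof}

Suppose that a variable $Y$ with $|Y|\le K$ and a $\sigma$-field $\HH$ are determined by the states and symbols up to time $t$. Apply Lemma~\ref{lem:ratio} with $\eta_s=\Pr(S_t=s|\HH)$, $\zeta_s=\E[Y1_{S_t=s}|\HH]$, $y=T^{(w)}\one$ and $y'=T^{(wx)}\one$. Summing over $|w|=n$ and $x$ gives, uniformly in the initial distribution,
\begin{equation}\label{eq:forward}
\E\bigl|\E[Y|\HH,X_{t+1:t+n+1}]-\E[Y|\HH,X_{t+1:t+n}]\bigr|\le CKa_n.
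\end{equation}
Suppose instead that the process is stationary and two-sided, and that $Y$ and $\HH$ are determined by $S_t$ and the later states and symbols. Time reversal then gives
\begin{equation}\label{eq:backward}
\E\bigl|\E[Y|\HH,X_{t-n:t}]-\E[Y|\HH,X_{t-n+1:t}]\bigr|\le CKb_n.
\end{equation}

\section{Information rate and excess information}\label{sec:rate}

A symmetric matrix is determined by its quadratic form. We may therefore fix a direction in parameter space and treat scores as scalars. A dot or $\partial$ denotes the derivative in that direction.

A nonnegative entry that vanishes at $\theta$ has zero derivative there. Hence $|\dot T^{(x)}|\le KT^{(x)}$ and $|\dot\mu|\le K\mu$ entrywise, for some $K$. In particular, discarding unvisited states changes no score. Put
\[
g_t=\partial\ln T^{(X_t)}_{S_{t-1},S_t},\qquad \gamma(s)=\partial\ln\mu_s,\qquad G_L=\gamma(S_0)+\sum_{t=1}^Lg_t.
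\]
Then $|g_t|\le K$, and $g_t$ has mean zero given the states and symbols up to time $t-1$. Differentiating the sum over hidden paths gives Fisher's identity, $\ell(X_{1:L})=\E[G_L|X_{1:L}]$. The score is a martingale, so $f_L$ is the second moment of its $L$th increment.

Now let the process be stationary and two-sided. As in Ref.~\cite{BRR}, we place that increment at time zero and lengthen the past. Write $\mathsf D_LY=\E[Y|X_{1-L:0}]-\E[Y|X_{1-L:-1}]$ and
\[
\Delta_L=\ell(X_{1-L:0})-\ell(X_{1-L:-1})=\mathsf D_L\Bigl[\gamma(S_{-L})+\sum_{t=1-L}^0g_t\Bigr].
\]
Thus $f_L=\E\Delta_L^2$ and $|\Delta_L|\le CL$. We claim that, for $L\ge2$,
\begin{equation}\label{eq:increment}
\E|\Delta_{L+1}-\Delta_L|\le C\Bigl(a_{L-1}+b_{L-1}+\sum_{i+j=L-2}b_ia_j\Bigr).
\end{equation}
To prove this, expand
\[
\Delta_{L+1}-\Delta_L=\mathsf D_{L+1}\bigl[\gamma(S_{-L-1})+g_{-L}\bigr]-\mathsf D_L\gamma(S_{-L})+\sum_{t=1-L}^0(\mathsf D_{L+1}-\mathsf D_L)g_t.
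\]
The first two terms have mean modulus at most $Ca_{L-1}$. This is Eq.~\eqref{eq:forward} at time $-L$, with $\HH=\sigma(X_{-L})$ and with $\HH$ trivial, respectively. The summand $t=0$ equals $\E[g_0|X_{-L:0}]-\E[g_0|X_{1-L:0}]$. It contributes at most $Cb_{L-1}$, by Eq.~\eqref{eq:backward} at time $-1$ with $\HH=\sigma(X_0)$.

Each remaining summand is contracted from both sides. For $1-L\le t\le-1$, write the observed word $X_{-L:0}$ as $c\,u\,x\,v\,e$. Here $c$, $x=X_t$ and $e$ are symbols, $|u|=i$, $|v|=j$, and $i+j=L-2$. Set
\[
\alpha_0=\pi T^{(u)},\quad \alpha_1=\pi T^{(cu)},\quad y_0=T^{(v)}\one,\quad y_1=T^{(ve)}\one,\quad Q_{kl}=\alpha_kT^{(x)}y_l.
\]
The word has probability $Q_{11}$. This is the smallest entry of the $2\times2$ matrix $Q$, because $\alpha_1\le\alpha_0$ and $y_1\le y_0$. Let $\partial_*$ differentiate only the middle factor $T^{(x)}$. The four conditional expectations of $g_t$ are the numbers $\partial_*\ln Q_{kl}$, each of modulus at most $K$. Hence the summand is
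\[
\delta=\partial_*\ln(Q_{00}Q_{11})-\partial_*\ln(Q_{01}Q_{10}),\qquad|\delta|\le4K,
\]
and it satisfies
\[
Q_{00}Q_{11}\,\delta=\partial_*\det Q-(\det Q)\,\partial_*\ln(Q_{01}Q_{10}).
\]
By Cauchy--Binet, $\det Q=(\alpha_0\wedge\alpha_1)(\wedge^2T^{(x)})(y_0\wedge y_1)$. So $\det Q$ and $\partial_*\det Q$ both have modulus at most $C\|\alpha_0\wedge\alpha_1\|\|y_0\wedge y_1\|$. It follows that
\[
(Q_{11}\delta)^2\le4K\,Q_{00}Q_{11}|\delta|\le C\|\alpha_0\wedge\alpha_1\|\,\|y_0\wedge y_1\|.
\]
Taking square roots and summing over words gives $\E|\delta|\le Cb_ia_j$. This proves Eq.~\eqref{eq:increment}.

By Lemma~\ref{lem:rho}, the right side of Eq.~\eqref{eq:increment} is $O(\lambda^L)$ for every $\lambda>\rho$, and it remains so after multiplication by $L$. Since $|\Delta_L|\le CL$, both $|f_{L+1}-f_L|$ and $\E(\Delta_{L+1}-\Delta_L)^2$ are $O(\lambda^L)$. Thus $\Delta_L$ converges in $L^2$ to a limit $\Delta_\infty$, and
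\begin{equation}\label{eq:limits}
f=\E\Delta_\infty^2,\qquad f_L=f+O(\lambda^L),\qquad \epsilon=\sum_{L\ge1}(f_L-f).
\end{equation}
The statements about Fisher information in Theorem~\ref{thm:main} follow.

\section{Entropy vs.\ information}\label{sec:entropy}

By stationarity,
\[
h_L-h_{L+1}=\mathrm I[X_1;X_{L+1}|X_{2:L}]=\mathrm H[X_1|X_{2:L}]-\mathrm H[X_1|X_{2:L+1}].
\]
Apply Eq.~\eqref{eq:forward} to the indicators of the values of $X_1$. The two conditional laws of $X_1$ are then at mean distance at most $Ca_{L-1}$. Entropy on a finite simplex is H\"older continuous with every exponent $\kappa<1$. Jensen's inequality therefore gives
\[
0\le h_L-h_{L+1}\le C_\kappa\, a_{L-1}^\kappa.
\]
Taking $\kappa$ close to one shows that $h_L-h=O(\lambda^L)$ for every $\lambda>\rho_+$. This completes the proof of Theorem~\ref{thm:main}. In particular, exponential convergence holds without the path-mergeability hypothesis of Ref.~\cite{Travers}.

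\section{Belief states and a Blackwell formula}\label{sec:belief}

We now prove Theorem~\ref{thm:blackwell}. Let $\eta_n=[\mu T^{(X_{1-n:0})}]$, and let $\xi_n$ be the restriction of $\nabla\eta_n$ to the fixed space $\V=\V(\theta)$. By the quotient rule, appending a symbol $x$ updates $(\eta_n,\xi_n)$ according to Eq.~\eqref{eq:tangent}, and adds $r_x/p_x$ to the score.

\emph{Existence.} The martingale $\eta_n$ converges to $\eta_\infty=\Pr(S_0=\cdot\mid X_{-\infty:0})$. For a word $v$ of length $k$, differentiate its conditional probability $\eta_nT^{(v)}\one$ to get
\[
\xi_n(T^{(v)}\one)+\eta_n\nabla(T^{(v)}\one)
=\E\Bigl[1_{X_{1:k}=v}\bigl(\ell(X_{1-n:k})-\ell(X_{1-n:0})\bigr)\Bigm|X_{1-n:0}\Bigr].
\]
The score difference is a sum of time shifts of $\Delta_{n+1},\dots,\Delta_{n+k}$, so it converges in $L^2$. By martingale convergence, the right side converges too. The vectors $T^{(v)}\one$ span $\V$, so $\xi_n\to\xi_\infty$ in $L^2$. Let $\nu$ be the law of $(\eta_\infty,\xi_\infty)$.

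Given $X_{-\infty:0}$, the symbol $X_1$ has distribution $p_x(\eta_\infty)$. In particular $p_{X_1}(\eta_\infty)>0$ almost surely, and the update is continuous at such points. Passing to the limit shows that the update takes $(\eta_\infty,\xi_\infty)$ to its own time shift. Hence $\nu$ is invariant. The same limit identifies the shift of $\Delta_\infty$ with $r_{X_1}/p_{X_1}$, so Eq.~\eqref{eq:limits} gives Eq.~\eqref{eq:blackwell}.

\emph{Uniqueness.} Take two invariant measures with the same $\eta$-marginal. Couple them to share $\eta$, and drive both chains by the same symbols. If $\zeta$ is the initial difference of the second coordinates, then the difference after a word $w$ is
\[
\zeta^{(w)}(y)=\frac{\zeta(T^{(w)}y)\,\eta T^{(w)}\one-\zeta(T^{(w)}\one)\,\eta T^{(w)}y}{P_\eta(w)^2}.
\]
The numerator is a matrix element of $\wedge^2(T^{(w)}|_\V)$. Therefore $\sum_{|w|=n}P_\eta(w)\|\zeta^{(w)}\|^{1/2}\le C\|\zeta\|^{1/2}a_n\to0$. The two chains approach each other in probability, so their invariant laws coincide.

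\emph{The unifilar case.} Let $e_s$ be the row concentrated on $s$. In a unifilar model, Eq.~\eqref{eq:tangent} sends $(e_s,0)$ to $(e_{s'},0)$ for the successor $s'$, with $r_x=\nabla P(x|s)$. So the measure that gives mass $\pi_s$ to $(e_s,0)$ is invariant. If the past determines $S_0$, its marginal is the Blackwell measure. It is then $\nu$, and Eq.~\eqref{eq:blackwell} becomes Eq.~\eqref{eq:unifilar}.

\section{Metadynamic from an arbitrary start}\label{sec:start}

In this section and the appendices, $\lambda$ denotes some number below one, which may increase from line to line. Let $\mu$ be arbitrary, and now write $\eta_n=[\mu T^{(X_{1:n})}]$ for the belief after $n$ symbols.

This Markov chain can have many invariant measures, even when $T$ is irreducible and aperiodic~\cite{Kaijser}. Chigansky and van Handel~\cite{CvH} characterized when it has only one. Appendix~\ref{app:meta} shows that its law nevertheless always converges exponentially, up to a period.

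\begin{Lem}\label{lem:meta}
There is an $N\ge1$, depending only on the zero patterns of the $T^{(x)}$, such that for all $\mu$ and all Lipschitz functions $\phi$ on the simplex,
\begin{equation}
|\E\phi(\eta_{n+N})-\E\phi(\eta_n)|\le C\bigl(\|\phi\|_\infty+\operatorname{Lip}\phi\bigr)\lambda^n.
\end{equation}
\end{Lem}

To deduce Theorem~\ref{thm:periodic}, write the $L$th score increment as $\E[G_L|X_{1:L}]-\E[G_L|X_{1:L-1}]$. Delete from $G_L$ all but its last $k$ summands. By Eq.~\eqref{eq:forward}, this changes the increment by at most $C\lambda^k$ in $L^1$, and both versions are bounded by $CL$. Given $X_{1:L-k}$, the truncated version is the $k$th score increment of the model whose initial distribution is held fixed at $\eta_{L-k}$. Hence
\begin{equation}\label{eq:truncate}
f_L=\E(\Phi_k-\Phi_{k-1})(\eta_{L-k})+O(L\lambda^k),\qquad
\Phi_k(\eta)=\sum_{|w|=k}\frac{(\eta\dot T^{(w)}\one)^2}{\eta T^{(w)}\one},
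\end{equation}
with $0/0=0$.

On the convex cone $|a|\le Kkb$, the partial derivatives of $a^2/b$ are bounded by $2Kk$ and $K^2k^2$. Since $|\dot T^{(w)}|\le KkT^{(w)}$, we obtain
\[
0\le\Phi_k\le K^2k^2,\qquad|\Phi_k(\eta)-\Phi_k(\eta')|\le3K^2k^2\|\eta-\eta'\|_1.
\]
Use Eq.~\eqref{eq:truncate} at lengths $L$ and $L+N$, with the same $k=\lfloor L/2\rfloor$. Lemma~\ref{lem:meta} gives $|f_{L+N}-f_L|\le CL^2\lambda^{L/2}$. So $f_L$ converges exponentially along each residue class modulo $N$. Summing over $L$ completes the proof.

\section{Examples and counterexamples}\label{sec:examples}

We use one identity twice. Let $C_L$ be the mean Fisher information of the conditional law of $S_0$ given $X_{1:L}$. The chain rule gives $F_L=F_L^+-C_L$. In a stationary unifilar model, $(S_0,X_{1:L})$ determines the whole path. Then $F_L^+=C_0+Lf^+$, where $f^+=\E g_1^2$ is the right side of Eq.~\eqref{eq:unifilar}. Therefore
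\begin{equation}\label{eq:retro}
f_L=f^++C_{L-1}-C_L.
\end{equation}

\subsection{Two states: the exponent is attained}

For two states, $\rho=0$ if $\U$ and $\V$ are both lines. Otherwise, multiplicativity of the determinant gives
\begin{equation}
\rho=\sum_x\bigl|\det T^{(x)}\bigr|^{1/2}.
\end{equation}
The Even process has $T^{(0)}=\left[\begin{smallmatrix}1-p&0\\0&0\end{smallmatrix}\right]$ and $T^{(1)}=\left[\begin{smallmatrix}0&p\\1&0\end{smallmatrix}\right]$, so $\rho=\sqrt p$. Only the word $1^L$ leaves $S_0$ uncertain. This gives $C_L=p^{L/2}/[p(1+p)^2]$ for even $L$, and $C_L=0$ for odd $L$. By Eq.~\eqref{eq:retro}, $|f_L-f|$ has exact order $\rho^L$, in agreement with the solution in Ref.~\cite{Riechers}. Thus Theorem~\ref{thm:main} fails in general for $\lambda<\rho$.

A nonergodic mixture of two coins with distinct biases has $\rho=\sqrt{p_1p_2}+\sqrt{(1-p_1)(1-p_2)}$. For $p_1=1/3$ and $p_2=1/2$ this is about $0.986$. The long transient plotted for that example in Ref.~\cite{Riechers} must therefore decay exponentially.

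\subsection{Finite Markov order: no saturation at the cryptic order}

The cryptic order of a minimal unifilar presentation is the least $k$ for which $X_{1:\infty}$ determines $S_k$. Reference~\cite{Riechers} conjectures that, at finite Markov order, $f_L=f$ whenever $L$ exceeds the cryptic order.

Fix $M\ge2$. From a hub state, emit one of the words
\[
\mathtt c,\qquad \mathtt a\,0^{M-1}\mathtt A,\qquad \mathtt b\,0^{M-1}\mathtt B
\]
with probabilities $1/2$, $p/2$ and $(1-p)/2$, and return to the hub. The model is unifilar, minimal, irreducible and aperiodic. The hub has stationary mass $2/(M+2)$. Each of the $M$ other states on the $\mathtt a$ loop has mass $p/(M+2)$, and each on the $\mathtt b$ loop has mass $(1-p)/(M+2)$.

Any word containing a nonzero symbol determines its whole state path. So the Markov order is $M$ and the cryptic order is zero. For $1\le L<M$, the only ambiguous word is $0^L$. It has probability $(M-L)/(M+2)$. Given this word, the choice of loop is Bernoulli$(p)$ and the position is uniform. Direct calculation, including the case $L=0$, gives
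\[
f^+=\frac1{(M+2)p(1-p)},\qquad C_L=\max(M-L,0)\,f^+.
\]
By Eq.~\eqref{eq:retro}, $f=f^+$ and $f_L=2f$ for all $1\le L\le M$. The conjecture is false, and no function of the cryptic order bounds the saturation length.

\subsection{A singular unifilar model}\label{sec:parity}

Take two states $A$ and $B$, where the symbol $1$ switches the state and $0$ keeps it. Let $P(1|A)=\tfrac12+\theta$ and $P(1|B)=\tfrac12$, and start from the stationary distribution. This is the minimal unifilar presentation for all small $\theta\ne0$.

At $\theta=0$ the symbols are fair coin flips independent of $S_0$, so each state is uniform given the observations. Since $g_t=2(2X_t-1)1_{S_{t-1}=A}$, the score is $\sum_t(2X_t-1)$. Thus $F_L=L$ and $f=1$, while Eq.~\eqref{eq:unifilar} returns $f^+=2$. That formula therefore needs a hypothesis beyond unifilarity near $\theta$, such as the one in Theorem~\ref{thm:blackwell}. By Theorem~\ref{thm:lan}, this model is not LAN.

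\subsection{Nonstationary: a period that is absent from $T$}

Let the states and the symbols be $\mathbb Z_7$. Let the nonzero entries be $T^{(x)}_{s,2s+x}=\tfrac17[1+\theta\cos(2\pi(s+x)/7)]$, and let $\mu$ be uniform on $\{0,1\}$. At $\theta=0$ every entry of $T$ is $1/7$. The symbols are independent, uniform, and independent of $S_0$. Also, $S_{L-1}-2^{L-1}S_0$ is a function of $X_{1:L-1}$. Averaging $g_L$ over $S_0$ and taking the mean square gives
\[
f_L=\tfrac12\cos^2(2^{L-1}\pi/7),
\]
which has period three. The periodic terms in Theorem~\ref{thm:periodic} are thus needed even when $T$ is strictly positive.

\section{Estimators and overparametrization}\label{sec:estimators}

The Cram\'er--Rao bound $F_L^{-1}$ applies to unbiased estimators. Theorem~\ref{thm:lan}, proved in App.~\ref{app:lan}, gives an asymptotic bound for all estimators. If LAN holds with invertible $f$, the local asymptotic minimax theorem~\cite{Hajek} states that every sequence $\hat\theta_L$ and every $c\in\R^m$ satisfy
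\begin{equation}
\lim_{R\to\infty}\liminf_{L\to\infty}\ \sup_{\|\theta'-\theta\|\le R/\sqrt L}L\,\E_{\theta'}\bigl[c^\top(\hat\theta_L-\theta')\bigr]^2\ \ge\ c^\top f^{-1}c.
\end{equation}

In a continuous family, $\dim\V$ is a bounded, integer-valued, lower semicontinuous function of the parameter. So it is locally constant on an open dense set, and so are the zero patterns. Every differentiable family of stationary irreducible HMMs is therefore LAN on an open dense set of parameters.

Under the hypotheses of Theorem~\ref{thm:lan}, LAN can fail only where $\dim\V$ drops, that is, where the presentation acquires extra redundancy. It fails exactly when revealing the single variable $S_0$ would add information proportional to $L$. Section~\ref{sec:parity} shows that this can happen with $f$ invertible and $T$ strictly positive.

\section{Conclusion}

The Fisher information of any finite HMM is the sum of a linear term, a periodic term and an exponentially small remainder. For a stationary model the periodic term is a constant, the slope is the integral in Eq.~\eqref{eq:blackwell}, and one explicit exponent bounds the convergence of both information and entropy.

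Our proofs use finiteness of the state space and the alphabet, so they do not cover the processes without a finite generator that Ref.~\cite{Riechers} also considers. The number $\rho$ is an upper bound that some models attain, and we do not claim that it is the exact rate for every model. We also do not prove that the maximum likelihood estimator is efficient in this generality.

\appendix

\section{Detailed derivation for the metadynamic}\label{app:meta}

Call the support of $e_sT^{(u)}$ a \emph{sibling set}, where $s$ is a recurrent state of $T$ and $u$ is any word. We first show that beliefs started within one sibling set merge. The statement was suggested by the structure of transition classes in symbolic dynamics~\cite{AHJ}, which the proof does not use.

\begin{Lem}\label{lem:sibling}
If $\alpha$ and $\alpha'$ are rows of norm at most one, supported in a common sibling set, then
\begin{equation}
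\sum_{|w|=n}\|\alpha T^{(w)}\wedge\alpha'T^{(w)}\|^{1/2}\le C\lambda^n.
\end{equation}
If they are probability vectors with $\alpha\le d\alpha'$, then also
\begin{equation}\label{eq:merge}
\sum_{|w|=n}P_\alpha(w)\,\bigl\|[\alpha T^{(w)}]-[\alpha'T^{(w)}]\bigr\|\le C\lambda^n.
\end{equation}
\end{Lem}

\begin{proof}
Consider the span of all $e_i\wedge e_j$ with $i,j$ in a common sibling set. It is invariant under each $\wedge^2T^{(x)}$. Indeed, if $i$ and $j$ lie in the support of $e_sT^{(u)}$, then $e_iT^{(x)}$ and $e_jT^{(x)}$ are supported in that of $e_sT^{(ux)}$. By Lemma~\ref{lem:amplify}, it suffices to prove convergence to zero for these bivectors.

Run a two-sided stationary chain whose distribution $\pi$ charges every recurrent state. The sequence
\[
M_n=\Pr(S_0=\cdot\mid S_{-\infty:-n},X_{-\infty:0})=[e_{S_{-n}}T^{(X_{1-n:0})}]
\]
is a bounded reverse martingale. Thus $\E\|M_{n+k}-M_n\|\to0$ for $k=|u|$. Restrict this expectation to the event that the chain goes from $s$ at time $-n-k$ to $i$ at time $-n$ while emitting $u$. The event has the fixed probability $\pi_sT^{(u)}_{s,i}>0$. It follows that
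\[
\delta_n(i):=\sum_{|w|=n}P_{e_i}(w)\,\bigl\|[e_iT^{(w)}]-[e_sT^{(uw)}]\bigr\|\to0,
\]
and likewise for $j$. Probability vectors satisfy $\|\eta\wedge\eta'\|\le\|\eta-\eta'\|$. The triangle and Cauchy--Schwarz inequalities now give
\[
\sum_{|w|=n}\|e_iT^{(w)}\wedge e_jT^{(w)}\|^{1/2}\le\delta_n(i)^{1/2}+\delta_n(j)^{1/2}\to0.
\]
This proves the first claim.

For the second, the identity $\eta_s-\eta'_s=\sum_j(\eta_s\eta'_j-\eta_j\eta'_s)$ shows that $\|\eta-\eta'\|\le C\|\eta\wedge\eta'\|^{1/2}$ for probability vectors. Combine this with $P_\alpha\le(d\,P_\alpha P_{\alpha'})^{1/2}$ and the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:meta}]
Normalize $\|\phi\|_\infty+\operatorname{Lip}\phi=1$. Let $B_t$ be the zero pattern of $T^{(X_{1:t})}$. Then $(S_t,B_t)$ is a Markov chain on the finite set $\{1,\dots,d\}\times\{0,1\}^{d\times d}$. Let $N$ be the least common multiple of the periods of its recurrent classes. Its $j$-step and $(j+N)$-step transition matrices differ by $O(\lambda^j)$.

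First suppose that $\mu$ is supported on recurrent states. Put $q_n(s)=\Pr(S_0=s|X_{1:n})$, so that
\[
\eta_n=\sum_sq_n(s)\,[e_sT^{(X_{1:n})}].
\]
For $2k\le n$, let $\upsilon_s$ be uniform on the support of row $s$ of $B_{n-k}$. Define
\[
\psi_s=[\upsilon_sT^{(X_{n-k+1:n})}],\qquad\tilde\eta_n=\sum_sq_k(s)\,\psi_s,
\]
where $\psi_s$ is a fixed probability vector whenever the formula is undefined. Then
\[
\E\|\eta_n-\tilde\eta_n\|\le\E\bigl\|[e_{S_0}T^{(X_{1:n})}]-\psi_{S_0}\bigr\|+\sum_s\E|q_n(s)-q_k(s)|\le C\lambda^k.
\]
For the first term we conditioned on $(S_0,X_{1:n-k})$ and used Eq.~\eqref{eq:merge}, with $\alpha=[e_{S_0}T^{(X_{1:n-k})}]$ and $\alpha'=\upsilon_{S_0}$. For the second we used Eq.~\eqref{eq:forward}.

The vector $\tilde\eta_n$ is a function of $(X_{1:k},B_{n-k},X_{n-k+1:n})$, and this function does not depend on $n$. The law of the triple depends on $n$ only through the $n-2k$ intermediate steps of $(S_t,B_t)$. Replacing $n$ by $n+N$ thus changes that law by $O(\lambda^{n-2k})$ in total variation. The choice $k=\lfloor n/3\rfloor$ proves the lemma, uniformly over such $\mu$.

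For general $\mu$, extend $\phi$ to nonnegative rows by $\bar\phi(\alpha)=(\alpha\one)\phi([\alpha])$ and $\bar\phi(0)=0$. The extension is Lipschitz, and $\E\phi(\eta_n)=\sum_{|w|=n}\bar\phi(\mu T^{(w)})$. Since
\[
\sum_{|w|=n}\|(\mu-\mu')T^{(w)}\|_1\le\|\mu-\mu'\|_1,
\]
this expectation is Lipschitz in $\mu$, uniformly in $n$. Restart the belief chain at time $\lfloor n/2\rfloor$. Its expected mass on transient states is then exponentially small. Moving that mass to a recurrent state causes an exponentially small error and reduces the claim to the first case.
\end{proof}

\section{Local asymptotic normality}\label{app:lan}

We prove Theorem~\ref{thm:lan}. Scores are now vectors. Put
\[
Z_L=\frac{\E[G_L|X_{1:L}]}{\sqrt L},\qquad Z_L^+=\frac{\E[G_L|S_0,X_{1:L}]}{\sqrt L},\qquad W_L=\frac{G_L}{\sqrt L}-Z_L^+.
\]
By the Azuma--Hoeffding inequality, $\E\exp(\tau^\top G_L/\sqrt L)$ is bounded in $L$ for each $\tau$. By Jensen and Cauchy--Schwarz, the same holds for $Z_L$, $Z_L^+$ and $W_L$. We use the resulting uniform integrability throughout. As in Le Cam and Yang~\cite{LY}, we pass from complete to incomplete data by conditioning the likelihood ratio.

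\emph{Complete data.} Let $J_c=\E g_1g_1^\top$. The likelihood ratio $\Lambda_L^c(\tau)$ of the full path is $(1+o(1))\prod_{t=1}^L(1+\varepsilon_t)$, where $\varepsilon_t=\tau^\top g_t/\sqrt L+o(L^{-1/2})$ uniformly. Since the zero patterns are constant, the $\varepsilon_t$ are martingale differences. So are the remainders, whose sum therefore tends to zero in $L^2$. Also $\E(\Lambda_L^c)^2\le C(1+C/L)^L$. Expanding the logarithm and using the ergodic theorem gives
\begin{equation}\label{eq:complete}
\Lambda_L^c(\tau)=\exp\bigl(\tau^\top G_L/\sqrt L-\tfrac12\tau^\top J_c\tau\bigr)+o_{L^1}(1).
\end{equation}

We use the martingale central limit theorem in the following form~\cite[Cor.~3.1]{HallHeyde}. A square-integrable martingale array is asymptotically $\mathcal N(0,\Sigma)$ if its summed conditional covariances converge in probability to a constant $\Sigma$ and the conditional Lindeberg condition holds. In particular, $G_L/\sqrt L\Rightarrow\mathcal N(0,J_c)$.

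\emph{The unobserved part of the score.} On the two-sided chain, let $\G_t=\sigma(X_{-\infty:\infty},S_{-\infty:t})$. Fix $t\ge2$ and one component of $g_t$, and put
\[
y_s=\Pr(S_{t-1}=s|X_{t:\infty})/\pi_s,\qquad z_s=\E[g_t1_{S_{t-1}=s}|X_{t:\infty}]/\pi_s.
\]
Consider the event $\{S_0=s,\ X_1=x,\ S_1=i,\ X_{2:t-1}=w\}$. Let $\alpha=e_sT^{(xw)}$ and $\alpha'=T^{(x)}_{s,i}e_iT^{(w)}\le\alpha$. Given $X_{t:\infty}$, the event has probability $\pi_s\alpha'y$. On it, $\E[g_t|\G_0]=\alpha z/\alpha y$ and $\E[g_t|\G_1]=\alpha'z/\alpha'y$. Lemmas~\ref{lem:ratio} and~\ref{lem:sibling} give
\begin{equation}\label{eq:conditional}
\E\bigl\|\E[g_t|\G_1]-\E[g_t|\G_0]\bigr\|\le C\lambda^t.
\end{equation}
Since $g_t$ is bounded, a bound of this form also holds in $L^2$.

Let $\bar g_t=\E[g_t|\bigcap_j\G_j]$. By stationarity and reverse martingale convergence, $\|\E[g_t|\G_0]-\bar g_t\|_{L^2}\le C\lambda^t$. Following Gordin~\cite{Gordin}, define
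\[
R_t=\sum_{j>t}\E[g_j-\bar g_j|\G_t],\qquad\chi_t=g_t-\bar g_t+R_t-R_{t-1}.
\]
The $\chi_t$ are stationary, ergodic, square-integrable martingale differences for $(\G_t)$. Next, $\E[g_t|\G_0]=\E[g_t|S_0,X_{1:\infty}]$. So Eq.~\eqref{eq:forward} gives $\|\E[g_t|S_0,X_{1:L}]-\E[g_t|\G_0]\|_{L^2}\le C\lambda^{L-t}$ for $1\le t\le L$. Summing the two bounds over $t$ yields
\[
W_L=L^{-1/2}\sum_{t=1}^L\chi_t+O_{L^2}(L^{-1/2}).
\]
Put $\Sigma=\E\chi_1\chi_1^\top$. Since $W_L$ and $Z_L^+$ are orthogonal, $F_L^+/L\to J_c-\Sigma=:f^+$.

\emph{Proof of (i).} Under almost every conditional law given $\G_0$, the $\chi_t$ with $t\ge1$ remain martingale differences with the same conditional moments. The ergodic theorem verifies the covariance and Lindeberg conditions almost surely. So, conditionally on $\G_0$, the sum $L^{-1/2}\sum_t\chi_t$ converges in law to $\mathcal N(0,\Sigma)$. The data $(S_0,X_{1:L})$ are $\G_0$-measurable. With uniform integrability, it follows that
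\[
\E\bigl[e^{\tau^\top W_L}\bigm|S_0,X_{1:L}\bigr]\to e^{\tau^\top\Sigma\tau/2}
\]
in probability, for real and for purely imaginary $\tau$.

For imaginary $\tau$, comparison with the characteristic function of $G_L/\sqrt L$ gives $Z_L^+\Rightarrow\mathcal N(0,f^+)$. For real $\tau$, conditioning Eq.~\eqref{eq:complete} shows that the likelihood ratio of $(S_0,X_{1:L})$ is
\begin{equation}\label{eq:plus}
\Lambda_L^+(\tau)=\exp\bigl(\tau^\top Z_L^+-\tfrac12\tau^\top f^+\tau\bigr)+o_{L^1}(1).
\end{equation}
This is LAN. Orthogonality also gives
\begin{equation}\label{eq:gap}
\E(Z_L^+-Z_L)(Z_L^+-Z_L)^\top\to f^+-f,
\end{equation}
so $f^+\succeq f$. In a unifilar model $W_L=0$, so $f^+=J_c$, which is the right side of Eq.~\eqref{eq:unifilar}.

\emph{Proof of (ii).} If $f=f^+$, Eq.~\eqref{eq:gap} lets us replace $Z_L^+$ by $Z_L$ in Eq.~\eqref{eq:plus}. Conditioning on $X_{1:L}$ then gives LAN with information $f$.

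Conversely, assume LAN with some information $J$. Fix $\tau$, and put $Y_L=\tau^\top(Z_L^+-Z_L)$. Given $X_{1:L}$, this variable has mean zero and takes at most $d$ values. Let $\kappa_L(r)=\ln\E[e^{rY_L}|X_{1:L}]\ge0$. Conditioning Eq.~\eqref{eq:plus} on $X_{1:L}$ gives
\[
\ln\Lambda_L(r\tau)=r\tau^\top Z_L-\tfrac12r^2\tau^\top f^+\tau+\kappa_L(r)+o_P(1).
\]
Taking logarithms is legitimate because $Z_L$ is tight and $\kappa_L\ge0$. Add the expansions for $r$ and $-r$, and compare with LAN. We obtain $\kappa_L(r)+\kappa_L(-r)\to r^2v$ in probability, where $v=\tau^\top(f^+-J)\tau\ge0$.

Along a subsequence, this convergence holds almost surely for all rational $r$, and hence for all real $r$ by convexity. Now $e^{\kappa_L(r)+\kappa_L(-r)}$ is the conditional moment generating function of the difference of two conditionally independent copies of $Y_L$. These conditional laws thus converge to $\mathcal N(0,2v)$. Each is supported on at most $d^2$ points, a property that weak limits preserve. So $v=0$.

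Since $\cosh a\ge1+a^2/2$, it follows that $\E[Y_L^2|X_{1:L}]\le e^{\kappa_L(1)+\kappa_L(-1)}-1\to0$ in probability. Uniform integrability gives $\E Y_L^2\to0$. As $\tau$ was arbitrary, Eq.~\eqref{eq:gap} gives $f=f^+$.

\emph{Proof of (iii).} If some $T^{(w)}$ has a positive row, the whole state space is a sibling set. Repeat the proof of Eq.~\eqref{eq:conditional} with $X_{t:L}$ in place of $X_{t:\infty}$, on the event $\{S_0=s,\ X_{1:t-1}=w\}$, with $\alpha=\pi T^{(w)}$ and $\alpha'=\pi_se_sT^{(w)}$. It gives $\|\E[g_t|S_0,X_{1:L}]-\E[g_t|X_{1:L}]\|_{L^2}\le C\lambda^t$. Hence $Z_L^+-Z_L\to0$ in $L^2$, and $f=f^+$.

Now suppose that $\dim\V$ is constant near $\theta$. Choose vectors $T^{(v)}\one$, beginning with $\one$, that form a basis of $\V$ at $\theta$. They remain a basis nearby. Let $V$ be the matrix with these columns. Then $T^{(x)}V=VA^{(x)}$ near $\theta$, where $A^{(x)}=(V^\top V)^{-1}V^\top T^{(x)}V$ is differentiable at $\theta$. Write $\one=Vc$, and put
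\[
\omega_{w,x}=T^{(w)}\one\wedge T^{(wx)}\one=(\wedge^2V)(\wedge^2A^{(w)})(c\wedge A^{(x)}c).
\]
In any fixed parameter direction, the product rule gives
\[
\sum_{|w|=n,\,x}\bigl(\|\omega_{w,x}\|+\|\dot\omega_{w,x}\|\bigr)^{1/2}\le C\Bigl(a_n+\sum_{i+j=n-1}a_ia_j\Bigr)\le C\lambda^n.
\]
On $\{X_{1:n+1}=wx\}$, the posterior $q_n(s)=\Pr(S_0=s|X_{1:n})$ satisfies
\[
q_{n+1}(s)-q_n(s)=\frac{\langle\mu\wedge\mu_se_s,\ \omega_{w,x}\rangle}{\Pr(w)\Pr(wx)}.
\]
Differentiate, using $|\ell(w)|\le K(|w|+1)$ and $\Pr(wx)\le\Pr(w)$. This gives
\[
|\dot q_{n+1}(s)-\dot q_n(s)|\le C(n+1)\,\frac{\|\omega_{w,x}\|+\|\dot\omega_{w,x}\|}{\Pr(wx)^2}.
\]
Therefore $\sum_n\E|\dot q_{n+1}(s)-\dot q_n(s)|^{1/2}<\infty$, and $\dot q_n$ converges almost surely.

The martingale $q_n$ converges to $q_\infty=\Pr(S_0=\cdot\mid X_{1:\infty})$, and $q_\infty(S_0)>0$ almost surely. Thus $\sqrt L\,(Z_L^+-Z_L)=\nabla q_L(S_0)/q_L(S_0)$ has a finite limit almost surely. Uniform integrability and Eq.~\eqref{eq:gap} give $f=f^+$. \qed

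\end{document}
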